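# The Minimax Local Regret of Online Nonconvex Optimization with Single Oracle Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online nonconvex optimization with one oracle call per round, measuring performance by the sum of squared gradient norms. For $T$ rounds in dimension $d$ with function variation at most $V$, Guan, Zhou and Liang (2024) obtained regret $\mathcal O(d\sqrt{T(1+V)})$ from function values. They also proved lower bounds for gradient feedback, restricted to linear-span algorithms in high dimension. We determine the minimax regret under value feedback up to absolute constants, for all parameter values. When $1\le V=o(T)$, it is
$$\Theta\Big(\min\Big\{T,\ dV+V\,\frac{\log\log(T/V)}{\log\log\log(T/V)}\Big\}\Big).$$
The triple logarithm disappears if the agent must query the point that it plays. Our algorithm attains these rates without knowing $V$. For gradient feedback, we prove lower bounds for all randomized algorithms in every dimension, and we identify the leading minimax constant $4/3$ for exact gradients.

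## 1 Introduction

In online nonconvex optimization, an agent chooses $x_t$ before receiving any information about the loss $f_t$. Since global minimization is intractable, the agent is evaluated by its local regret $\sum_t\|\nabla f_t(x_t)\|^2$.

Guan et al. (2024) studied this criterion with one oracle call per round and a budget $V$ on the variation of the losses. For exact and stochastic gradients, they showed that gradient descent has the optimal order among linear-span algorithms in sufficiently high dimension. For function values, they constructed a gradient estimator and obtained regret $\mathcal O(d\sqrt{T(1+V)})$, the rate of a generic stochastic gradient oracle. This comparison gives no lower bound for value feedback itself. Two questions remain.

- *Q1: What is the minimax local regret with one function value per round? In particular, is the factor $\sqrt T$ necessary?*
- *Q2: Is gradient descent optimal among all algorithms, even in low dimension, and with what constant?*

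### 1.1 Our Contributions

We answer Q1 for all parameter values. We answer Q2 in order when $V\ge1$, and also in its constant for exact gradients. In this summary, the smoothness $L$ and the bound $M$ on the losses are fixed.

- **Single gradient oracle (SGO) feedback.** The minimax regret is $(\frac43+o(1))LV$ when $V\to\infty$ and $V=o(T)$. Online gradient descent attains it. The lower bound holds in dimension one, even with full information.

- **Single stochastic gradient oracle (SSGO) feedback.** Every randomized algorithm has regret $\Omega(\min\{T,V+\sigma\sqrt{TV}\})$, already in dimension one with Gaussian noise of variance $\sigma^2$.

- **Single value oracle (SVO) feedback.** Our main result is the minimax rate displayed in the abstract. The upper bound replaces $\sqrt T$ by an iterated logarithm, which is added to the dimension rather than multiplied by it. The lower bounds show that this term is necessary, so regret $\mathcal O(d(1+V))$ is impossible. If the query must be the played point, deterministic algorithms suffer regret $\Omega(T^{1/3}V^{2/3})$ for $1\le V\le T$.

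For $1\le V=o(T)$, the value feedback results compare as follows. Each rate is capped at $T$.

| Result | Local regret | Needs $V$ |
|---|---|---|
| Guan et al. (2024), Theorem 6 | $\mathcal O(d\sqrt{TV})$ | yes |
| Implied by Robert & Bianchin (2026a;b) | $\mathcal O(\sqrt{dTV})$ | yes |
| This paper, query at the played point | $\Theta\big(dV+V\log\log\frac TV\big)$ | no |
| This paper, unrestricted query | $\Theta\big(dV+V\frac{\log\log(T/V)}{\log\log\log(T/V)}\big)$ | no |

### 1.2 Related Work

**Online nonconvex optimization:** Hazan et al. (2017) introduced local regret for window-averaged losses, and Guan et al. (2023) studied it with limited oracle access. Roy et al. (2019) considered nonstationary losses with several values per round. Hallak (2026) treated an unsquared criterion under gradient variation. Our model is that of Guan et al. (2024). The method of proving lower bounds with independent blocks under a variation budget follows Besbes et al. (2015).

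**Function value oracles:** Zhang et al. (2020; 2022) used differences of values from consecutive rounds. The closest recent results are the direct-search bounds of Robert & Bianchin (2026a, Theorem 3.1; 2026b, eq. (11)). With a constant radius tuned to $V$, these bound the expected sum of unsquared gradient norms by $\mathcal O(\sqrt{dT(1+V)})$. Multiplying by the largest gradient norm gives the entry in the table. Their radii are fixed in advance, and they leave adaptive probing to future work.

Our probe combines random direct search (Bergou et al., 2020) with a sufficient-decrease test (see Gratton et al., 2015). Searching over many radii appears in Golovin et al. (2020), and repeated squaring gives the $\log\log T$ pricing regret of Kleinberg & Leighton (2003). Our additions are the radius rules, their analysis under drift, and the matching lower bounds. For lower bounds with a fixed objective, see Xia & Yuan (2026) and Peng et al. (2026).

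**Sharp constants:** The factor $4/3$ is known for gradient descent with stepsize $1/L$ on a fixed function (see Drori & Shamir, 2020; Abbaszadehpeivasti et al., 2022). Theorem 2 adapts the underlying interpolation argument to changing functions.

## 2 Preliminary

The losses $f_1,\dots,f_T:\mathbb R^d\to\mathbb R$ are fixed before play begins.

**Assumption 1.** *Each $f_t$ has an $L$-Lipschitz gradient and satisfies $\|f_t\|_\infty\le M$. Moreover, $\sum_{t=1}^{T-1}v_t\le V$, where $v_t:=\|f_{t+1}-f_t\|_\infty$.*

We write
$$\mathfrak R(T):=\sum_{t=1}^T\|\nabla f_t(x_t)\|^2,\qquad \Delta:=M+V,\qquad N:=\frac{MT}{\Delta}.$$
The minimax regret is the infimum, over randomized algorithms, of the worst-case value of $\mathbb E[\mathfrak R(T)]$ under Assumption 1. The letters $c,C$ denote positive absolute constants, which we do not optimize.

If $g$ is $L'$-smooth, comparing its values at $x\pm\nabla g(x)/L'$ gives $\|\nabla g(x)\|^2\le2L'\|g\|_\infty$. Hence
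$$\|\nabla f_t(x)\|^2\le2LM,\qquad \|\nabla f_t(x)-\nabla f_s(x)\|^2\le4L\|f_t-f_s\|_\infty.\tag{1}$$
Guan et al. (2024) also impose a Lipschitz constant $L_0$. Our upper bounds do not need it. By (1), our lower bounds respect it once $M$ is replaced by $\min\{M,L_0^2/(2L)\}$.

We consider the following kinds of feedback.

- **SGO:** The agent observes $\nabla f_t(x_t)$.
- **SSGO:** The agent observes an unbiased estimate of $\nabla f_t(x_t)$ with variance at most $\sigma^2$.
- **SVO:** The agent chooses $x_t$ and a query $y_t$, then observes $f_t(y_t)$. In the *free protocol*, which is the one used by Guan et al. (2024), $y_t$ may differ from $x_t$. In the *bandit protocol*, $y_t=x_t$.

The SVO rates involve the functions
$$\lambda_{\rm b}(r):=\ln\ln\big(r+e^{e^e}\big),\qquad \lambda_{\rm f}(r):=\frac{\lambda_{\rm b}(r)}{\ln\lambda_{\rm b}(r)}.$$
We write $\lambda=\lambda_{\rm b}$ in the bandit protocol and $\lambda=\lambda_{\rm f}$ in the free protocol. Both functions are nondecreasing, are at least $e$, and satisfy $\lambda(7r)\le C\lambda(r)$. As $r\to\infty$, we have $\lambda(r)=o(r)$ and $\lambda(2r)-\lambda(r)\to0$.

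## 3 Online Nonconvex Optimization with SGO

### 3.1 Lower Bound on Local Regret under SGO

**Theorem 1.** *Let $d\ge1$, $V>0$, $K=\lceil 2V/(3M)\rceil$ and $n=\lfloor(T-1)/K\rfloor\ge1$. For every algorithm, even one that observes all of $f_t$ after round $t$, some sequence satisfying Assumption 1 gives*
$$\mathbb E[\mathfrak R(T)]\ge\frac43LV\Big(1-\frac{1+\ln n}{n}\Big).$$

*Proof Outline of Theorem 1.* We shift a periodic piecewise quadratic function by a quarter period at unpredictable times. See Appendix A.1. $\square$

### 3.2 Local Regret of Online Gradient Descent

**Theorem 2.** *Under Assumption 1, the update $x_{t+1}=x_t-\nabla f_t(x_t)/L$ satisfies $\mathfrak R(T)\le\frac43L(V+2M)$.*

The proof is in Appendix A.2. The earlier bound was $2L(V+2M)$. Theorems 1 and 2 agree to leading order whenever $V/M\to\infty$ and $V=o(MT)$.

## 4 Online Nonconvex Optimization with SSGO

**Theorem 3.** *Let $d\ge1$ and $\sigma>0$. Suppose the oracle adds independent $\mathcal N(0,\sigma^2)$ noise to the first coordinate of the gradient. For every algorithm, some sequence satisfying Assumption 1 gives*
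$$\mathbb E[\mathfrak R(T)]\ge\tfrac1{16}\min\big\{LMT,\ LV+\sigma\sqrt{LTV}\big\}.$$

*Proof Outline of Theorem 3.* Each block uses a sine or a cosine and ends before the agent can reliably distinguish them. See Appendix B. $\square$

Tuned stochastic gradient descent has expected regret $\mathcal O(L\Delta+\sigma\sqrt{LT\Delta})$, as follows by summing eq. (22) of Guan et al. (2024). Together with (1), this shows that it is optimal among all algorithms for $V\ge M$. For $V\ll M$, Theorem 3 does not recover the static part of their high-dimensional lower bound.

## 5 Online Nonconvex Optimization with SVO

### 5.1 Lower Bound on Local Regret under SVO

**Theorem 4.** *In either protocol, for all $d,T\ge1$, $L,M>0$ and $V\ge0$, and for every algorithm, some sequence satisfying Assumption 1 gives*
$$\mathbb E[\mathfrak R(T)]\ge cL\min\{MT,\ d\Delta+V\lambda(N)\}.$$

*Proof Outline of Theorem 4.* The term $d\Delta$ arises because $d/2$ values cannot locate a stationary point of a random separable function. The second term arises already in dimension one. We hide a change of gradient behind random constant offsets whose size grows rapidly. In the bandit protocol, decoy offsets make it too expensive to enlarge the probes quickly. In the free protocol, the offsets reveal the scale of the change only one digit at a time. See Appendix C.1. $\square$

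**Proposition 1.** *Let $M\le V\le MT$. In the bandit protocol, every deterministic algorithm has worst-case regret at least $cL(MT)^{1/3}V^{2/3}$.*

The proof is in Appendix C.2.

### 5.2 Algorithm Design

A large difference between consecutive observations can come from a large gradient or from a change in the loss. The agent does not need to distinguish these causes. The first permits descent and the second uses up variation, so the sum of all such differences is $\mathcal O(\Delta)$. We use them to set the probing radius.

The algorithm maintains a center $z$, initially $0$. It plays the query point in the bandit protocol and the current center in the free protocol.

---

**Procedure** $\mathrm{Probe}(\rho)$, occupying rounds $t$ and $t+1$

1. Draw $u$ uniformly from $\{\pm1/\sqrt d\}^d$.
2. Query $z$, then $z+\rho u$, and set $D=f_{t+1}(z+\rho u)-f_t(z)$.
3. If $|D|\ge2L\rho^2$, set $z\leftarrow z-\operatorname{sign}(D)\rho u$ and return $|D|$. Otherwise return $0$.

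---

**Algorithm 1** Direct Search with a Self-Tuned Radius

**Input:** $L,M,T$. Set $E_1=M$.

**for** $k=1,2,\dots$, until $T$ rounds have been used, **do**

1. Set $\delta_k=\sqrt{E_k/L}$ and $G'=\mathrm{Probe}(\delta_k)$.
2. In the bandit protocol, set $G_k=G'$.
3. In the free protocol, draw $U$ uniformly from $[0,1]$ and set
$$\rho=\delta_k\big(\max\{1,2G'/E_k\}\big)^U,\qquad G''=\mathrm{Probe}(\rho),\qquad G'''=\mathrm{Probe}\Big(\frac{G''}{104L\rho}\Big).$$
Set $G_k=G'+G''+G'''$.
4. With $S_k=\sum_{j\le k}E_j$, set $E_{k+1}=\frac12E_k+G_k+\frac{S_k}{2T}$.

**end for**

---

Suppose the radius is too small by a factor $r$. With constant probability, the first probe reduces this factor to $\mathcal O(\sqrt r)$. The two additional probes of the free protocol try to find the correct scale at once. The last term of the update prevents the radius from collapsing, without using $V$.

### 5.3 Regret Analysis

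Let $z_k$ be the center at the start of iteration $k$. We write $\mathbb P_k$ and $\mathbb E_k$ for conditioning on the history at that time. The next lemma shows that $\lambda$ measures the time needed to correct the radius.

**Lemma 1.** *There are absolute constants $p,r_*>0$ with the following property. Let $\bar f$ be one of the losses and let $A=\|\nabla\bar f(z_k)\|$. Suppose that $\|f_t-\bar f\|_\infty\le A^2/(64L)$ throughout iteration $k$. Put*
$$a=\frac{A}{4L\sqrt d},\qquad r=\frac a{\delta_k},\qquad r^+=\frac a{\delta_{k+1}}.$$
*If $r\ge r_*$, then*
$$\mathbb P_k(G_k\ge La\delta_k/2)\ge p,\qquad \mathbb E_k\big[(\lambda(r)-\lambda(r^+))_+\big]\ge p.$$

The proof is in Appendix C.3.

**Theorem 5.** *Under Assumption 1, in either protocol, Algorithm 1 satisfies*
$$\mathbb E[\mathfrak R(T)]\le CL\min\{MT,\ d\Delta+V\lambda(N)\}.$$
*For every $\xi\in(0,1)$, with probability at least $1-\xi$,*
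$$\mathfrak R(T)\le CL\big(d\Delta+\lambda(N)(V+M\ln(1/\xi))\big).$$

*Proof Outline of Theorem 5.* We first show that $\sum_kE_k\le20\Delta$. Iterations with an adequate radius therefore cost $\mathcal O(dL\Delta)$ in total. The others are charged to the potential $A^2\lambda(r)$. We compute $A$ from a reference loss that is replaced only after substantial drift, so all replacements together cost $\mathcal O(LV\lambda(N))$. See Appendix C.4. $\square$

**Comparison to earlier bounds:** By Theorems 4 and 5, the minimax regret is
$$\Theta\big(L\min\{MT,\ d\Delta+V\lambda(N)\}\big).$$
Up to a constant, this never exceeds the bound $L\sqrt{dMT\Delta}$ obtained from a fixed radius. For fixed $L,M$ and bounded variation, the guarantee improves from $\sqrt{dT}$ to at most $d+\log\log T$. Proposition 1 shows that randomization is essential for this in the bandit protocol.

## 6 Conclusion

We determined the minimax local regret with one function value per round, in both query protocols. Relative to an exact gradient, a function value raises the cost of each unit of variation by a factor of order $d+\lambda(N)$, until the regret becomes linear. We also proved lower bounds for gradient feedback without restrictions on the algorithm or the dimension. The sharp leading constants for SSGO and SVO remain open, and our SVO upper bound does not address losses chosen adaptively.

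## Supplementary Materials

Replacing $f_t(x)$ by $f_t(x/\sqrt L)$ divides the regret and the oracle variance by $L$, and leaves $M$ and $V$ unchanged. **We therefore take $L=1$ in all proofs.** We write $[x]_i$ for the $i$-th coordinate of $x$.

For lower bounds on randomized algorithms, we construct a distribution over admissible sequences. By conditioning on the random seed, it suffices to treat deterministic strategies. We use two standard facts about the laws $P,P'$ of a strategy's observations in two environments.

- **(T1)** $\mathrm{TV}(P,P')$ is at most the sum, over rounds, of the $P$-expected total variation distance between the two conditional laws of the next observation.
- **(T2)** If $X,X'\ge0$ are functions of the observations and $X+X'\ge s$, then $\mathbb E_PX+\mathbb E_{P'}X'\ge s(1-\mathrm{TV}(P,P'))$.

The first follows by coupling one round at a time, and the second by integrating against $\min\{dP,dP'\}$.

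## A Proofs of Section 3

### A.1 Proof of Theorem 1

Let $\phi(s)=(s^2-1)/2$ on $[-1,1]$, extended by $\phi(s+2)=-\phi(s)$. This function is $1$-smooth, $|\phi|\le1/2$, and $|\phi'(s)|=\operatorname{dist}(s,2\mathbb Z)$. Consequently,
$$|\phi'(s)|+|\phi'(s-1)|=1,\qquad |\phi(s)-\phi(s-1)|\le\tfrac34.$$
Set $A^2=4V/(3K)\le2M$, and let $g_j(x)=A^2\phi([x]_1/A-j)$ for $j=0,1$.

Start with $f_1=g_0$, and divide the next $Kn$ rounds into $K$ blocks of length $n$. In each block, switch to the other function at an independent uniform position. Make no other changes. The variation is at most $\frac34KA^2=V$.

Since $\|\nabla g_0\|+\|\nabla g_1\|=A$ everywhere, a round with conditional switching probability $q$ has expected cost at least
$$\min_s\{(1-q)s^2+q(A-s)^2\}=q(1-q)A^2.$$
The $j$-th position from the end of a block is reached without an earlier switch in that block with probability $j/n$. In that case $q=1/j$. Hence
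$$\mathbb E[\mathfrak R(T)]\ge KA^2\sum_{j=1}^n\frac1n\Big(1-\frac1j\Big)\ge\frac43V\Big(1-\frac{1+\ln n}n\Big).\qquad\square$$

### A.2 Proof of Theorem 2

Write $F_t=f_t(x_t)$ and $\gamma_t=\nabla f_t(x_t)$. At $z=x_{t+1}+\gamma_{t+1}/2$, smoothness gives
$$f_{t+1}(z)\ge F_{t+1}+\tfrac38\|\gamma_{t+1}\|^2,\qquad f_t(z)\le F_t-\tfrac12\|\gamma_t\|^2+\tfrac18\|\gamma_{t+1}\|^2.$$
Thus $\frac12\|\gamma_t\|^2+\frac14\|\gamma_{t+1}\|^2\le F_t-F_{t+1}+v_t$. Summing over $t<T$ yields
$$\tfrac34\mathfrak R(T)\le V+\big(F_1+\tfrac14\|\gamma_1\|^2\big)-\big(F_T-\tfrac12\|\gamma_T\|^2\big).$$
The first bracket is at most $f_1(x_1+\gamma_1)\le M$. The second is at least $f_T(x_T-\gamma_T)\ge-M$. $\square$

## B Proofs of Section 4

To prove Theorem 3, assume $V>0$ and set
$$h=\min\Big\{M,\ \max\Big\{\frac V{2T},\frac\sigma2\sqrt{\frac VT}\Big\}\Big\},\qquad n=1+\Big\lfloor\frac{\sigma^2}{2h}\Big\rfloor.$$
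In each block of length $n$, with the last possibly shorter, an independent fair coin selects $h\cos([x]_1/\sqrt h)$ or $h\sin([x]_1/\sqrt h)$. The variation is at most $2hT/n\le\min\{2hT,4h^2T/\sigma^2\}\le V$.

The two gradients have squared distance at most $2h$. Given earlier blocks, the laws of the first $n-1$ observations therefore have KL divergence at most $(n-1)h/\sigma^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

The two squared gradient norms sum to $h$ at every point. By (T2), each round costs at least $h/4$ in expectation. The total $hT/4$ is at least the claimed bound. $\square$

## C Proofs of Section 5

### C.1 Proof of Theorem 4

**Step 1: The dimension term.** For $0<h\le M$ and $\theta\in[-1,1]^{2d}$, put $\omega=\sqrt{d/h}$ and
$$f_\theta(x)=\frac h{2d}\sum_{i=1}^d\big(\theta_i\cos(\omega[x]_i)+\theta_{d+i}\sin(\omega[x]_i)\big).$$
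This function is $1$-smooth and bounded by $h$, and its values are linear in $\theta$. Moreover,
$$\|\nabla f_\theta(x)\|^2=\frac h{4d}\|H(x)\theta\|^2,$$
where $H(x)$ is a $d\times2d$ matrix with orthonormal rows.

Let $x$ be chosen after at most $d/2$ adaptive value queries. First suppose that $\theta$ is standard Gaussian, extending the strategy to all real observations if necessary. Given the answers, $\theta$ is Gaussian, and its covariance is an orthogonal projection of corank at most $d/2$. The conditional covariance of $H(x)\theta$ is therefore the identity on a subspace of dimension at least $d/2$.

Whatever the conditional mean, it follows that $\mathbb E e^{-\mu\|H(x)\theta\|^2}\le(1+2\mu)^{-d/4}$. For $\mu=10^6$, Markov's inequality gives
$$\mathbb P\big(\|H(x)\theta\|^2\le d/\mu\big)\le e^d(2\mu)^{-d/4}\le10^{-d}.$$
The uniform density on $[-1,1]^{2d}$ is at most $(\pi e/2)^d\le5^d$ times the Gaussian density. For uniform $\theta$, the same event thus has probability at most $1/2$. Hence $\mathbb E\|\nabla f_\theta(x)\|^2\ge ch$.

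Using one uniform $\theta$ in all rounds, with $h=M$, gives regret at least $cM\min\{T,d\}$. If $V>0$, we can instead redraw $\theta$ every $n=\lceil d/2\rceil$ rounds and take $h=\min\{M,Vn/(2T)\}$. The variation is at most $2hT/n\le V$, and the regret is at least $c\min\{MT,dV\}$. The minimax regret is therefore at least
$$c\min\{MT,d\Delta\}.\tag{2}$$

For the remaining term, call a random sequence $F_1,\dots,F_m:\mathbb R\to\mathbb R$ an *$(m,\beta)$-block* if it has the following properties.

1. Each $F_k$ is bounded by $3$ and is $C_0$-smooth, for an absolute constant $C_0$.
2. The variation $\Gamma$ of $(\cos,F_1,\dots,F_m,\cos)$ satisfies $\Gamma\le4$ and $\mathbb E\Gamma\le6\beta$.
3. Every deterministic strategy has expected regret at least $m\beta/64$ on the block.

Below, $m\ge2$, and $\zeta_1,\dots,\zeta_m$ are independent and uniform on $[-1,1]$.

**Step 2: In the bandit protocol, a block exists whenever $\beta\le m^{-5\cdot2^m}$.** Set $s_k=m^{4-5\cdot2^{m-k}}$ for $0\le k\le m$. This sequence increases to $s_m=1/m$ and satisfies $s_{k-1}=s_k^2/m^4$. Choose among the following sequences.

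- With probability $\beta$, use the *signal* $F_k(x)=\cos x+\sin x+s_k\zeta_k$.
- For each $1\le j\le m$, with probability $\pi_j=\beta m^2/s_j^2$, use the *decoy* $F_k(x)=\cos x+s_k\zeta_k\mathbf 1\{k<j\}$.
- Otherwise, use $F_k=\cos$.

The specified probabilities sum to at most $\beta(1+m^3/s_1^2)\le1$. The signal has $\Gamma\le2+2\sum_ks_k\le4$, and decoy $j$ has $\Gamma\le2ms_{j-1}\le2$. Thus
$$\mathbb E\Gamma\le4\beta+\sum_j2m\pi_js_{j-1}=6\beta.$$

Let $P^0$ be the law of the observations under $F_k=\cos+s_k\zeta_k$, and let $P^1$ be their law under the signal. Define
$$e_j=\mathbb E_{P^0}\sin^2x_j,\qquad \epsilon=\sum_{j=1}^m\frac{\sqrt{e_j}}{s_j}.$$
Under decoy $j$, the point $x_j$ has the same law as under $P^0$. By Cauchy–Schwarz, the decoys contribute at least $\sum_j\pi_je_j\ge\beta m\epsilon^2$ to the expected regret. This suffices if $\epsilon\ge1/8$.

Suppose that $\epsilon<1/8$. Given the history, the $k$-th observations under $P^0$ and $P^1$ are uniform on intervals of length $2s_k$, shifted by $|\sin x_k|$. By (T1), $\mathrm{TV}(P^0,P^1)\le\epsilon/2\le1/16$. Also,
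$$P^0\big(\max_j|\sin x_j|>1/4\big)\le4\sum_j\sqrt{e_j}\le1/2.$$
Under the signal, all $m$ points therefore satisfy $|\sin x_j|\le1/4$ with probability at least $7/16$. At such points, $|\cos x_j-\sin x_j|\ge1/2$. The signal contributes at least $7\beta m/64$.

**Step 3: In the free protocol, a block exists whenever $\beta\le B^{-2BQ^m}$, where $B=4m$ and $Q=16m$.** For $0<a\le1$, define
$$\psi(s)=s(1-s^2)_+^3,\qquad \psi_a(x)=a^2\psi\big((\sin x)/a\big).$$
The functions $\psi_a$ have uniformly bounded second derivatives. They satisfy $|\psi_a(x)|\le a|\sin x|$ and vanish when $|\sin x|\ge a$.

For $|s|\le1$, we have $\psi'(s)=(1-s^2)^2(1-7s^2)$. Hence $|\psi_a'(x)|\ge a/4$ whenever $|\sin x|\le a/4$. It follows that, for every $x$,
$$\frac12\sum_\pm\big|(\cos\pm\psi_a)'(x)\big|^2=\sin^2x+\psi_a'(x)^2\ge\frac{a^2}{16}.\tag{3}$$

For a word $w\in\{0,\dots,B-1\}^m$ and $0\le k\le m$, put
$$n_k=\sum_{j\le k}w_jQ^{m-j+1},\qquad R_k=BQ^{m-k},\qquad a_w=B^{-n_m},\qquad s_k=B^{-2(n_k+R_k)-1}.$$
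A geometric sum gives $n_k\le n_m\le n_k+R_k$. Thus $a_w\ge B^{-R_0}$ and $s_k\le a_w^2/B$. Note that $s_k$ depends only on $w_1,\dots,w_k$.

For each word and each sign, with probability $\beta/(2B^ma_w^2)$, use
$$F_k=\cos\pm\psi_{a_w}+s_k\zeta_k,\qquad k=1,\dots,m.$$
Otherwise use $F_k=\cos$. The specified probabilities sum to at most $\beta B^{2R_0}\le1$. Each nonconstant sequence has $\Gamma\le2a_w^2+2\sum_ks_k\le3a_w^2$, so $\mathbb E\Gamma\le3\beta$.

Let $P_w^\pm$ be the corresponding laws of the observations. Let $P_w^0$ be the law with the same offsets but without $\psi_{a_w}$. Consider the set
$$Z_k(w)=\big\{y:\ B^{-n_k-2R_k-2}<|\sin y|<B^{-n_k}\big\}.$$
Outside this set, $|\psi_{a_w}(y)|\le s_k/B$. A query there contributes at most $1/(2B)$ in (T1).

Fix $w_1,\dots,w_{k-1}$. The possible values of $n_k$ are spaced by $Q^{m-k+1}=4R_k\ge2R_k+2$, so the $B$ possible sets $Z_k(w)$ are disjoint. Under $P_w^0$, the law of $y_k$ depends only on the fixed prefix. Averaged over uniform $w$, the probability that $y_k\in Z_k(w)$ is therefore at most $1/B$. By (T1),
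$$B^{-m}\sum_w\mathrm{TV}(P_w^0,P_w^\pm)\le m\Big(\frac1B+\frac1{2B}\Big)=\frac38.$$
The average of $\mathrm{TV}(P_w^+,P_w^-)$ is thus at most $3/4$. By (3) and (T2), the expected regret is at least
$$\sum_w\frac{\beta}{B^ma_w^2}\cdot\frac{ma_w^2}{16}\big(1-\mathrm{TV}(P_w^+,P_w^-)\big)\ge\frac{m\beta}{64}.$$

**Step 4: Concatenating blocks.** Let $N_0$ be a sufficiently large absolute constant. If $V=0$ or $N<N_0$, then $V\lambda(N)\le Cd\Delta$, and (2) proves the theorem. Otherwise, set
$$m=\lfloor\lambda(N)/2\rfloor,\qquad n=\lfloor T/m\rfloor,\qquad h=\frac{\min\{M,V\}}8,\qquad \beta=\frac V{24hn}.$$
We have $2\le m\le N\le T$. Since $n\ge T/(2m)$ and $V/\min\{M,V\}\le\Delta/M$, we also have $\beta\le m/N$.

The condition of Step 2 therefore holds if $\ln N\ge(5\cdot2^m+1)\ln m$. The condition of Step 3 holds if $\ln N\ge\ln m+8m(16m)^m\ln(4m)$. For the respective choices of $\lambda$, each right-hand side is at most $(\ln N)^{1/2+o(1)}$. Thus the required block exists when $N\ge N_0$.

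Draw $n$ independent blocks, with variations $\Gamma_1,\dots,\Gamma_n$. Use block $i$ if $h\sum_{j<i}\Gamma_j\le V/2$. Fill unused blocks and leftover rounds with $\cos$. Finally, rescale every function $F$ to $hF([x]_1/\sqrt{C_0h})$.

The resulting losses are $1$-smooth and bounded by $M$. Their variation is at most $V/2+4h\le V$. By Markov's inequality, each block is used with probability at least $1-12hn\beta/V=1/2$, and this event is independent of the block itself. Conditioning on earlier blocks gives
$$\mathbb E[\mathfrak R(T)]\ge\frac n2\cdot\frac{m\beta}{64}\cdot\frac h{C_0}\ge cV\lambda(N).$$
Together with (2), this proves the theorem. $\square$

### C.2 Proof of Proposition 1

Use losses $hF([x]_1/\sqrt{2h})$ with $h=M/8$, and work with $F$ in its own coordinate. Regret in this coordinate is multiplied by $h/2$ in the original problem. Set $n=\lfloor T^{1/3}(V/M)^{2/3}\rfloor\in[1,T]$.

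Let $x_1,\dots,x_T$ be the algorithm's points when every $F_t$ is $\cos$. If $\sum_t\sin^2x_t\ge n/64$, we are done. Otherwise, one of $\lfloor T/n\rfloor$ disjoint intervals $I$ of length $n$ satisfies
$$\sum_{t\in I}\sin^2x_t\le\frac{n^2}{32T}.$$

For $t\in I$, replace $F_t$ by $\cos x+\sin x-\sin x_t$. The observations are unchanged, so the algorithm plays the same points. By Cauchy–Schwarz, the variation of the losses is at most
$$h\Big(2+2\sum_{t\in I}|\sin x_t|\Big)\le h\big(2+2\sqrt{n^3/T}\big)\le V.$$
At least $n/2$ rounds of $I$ satisfy $|\sin x_t|\le1/4$. In each of them, $|F_t'(x_t)|^2\ge1/4$. $\square$

### C.3 Proof of Lemma 1

Write $\delta=\delta_k$. We take $r_*$ large enough for the estimates below.

**A single probe.** Consider a probe in rounds $t,t+1$. Suppose the values returned earlier in this iteration sum to less than $a^2$. A probe that returns $G$ moves the center by at most $\sqrt{G/2}$, and at most two probes precede this one. Hence the current center $z$ satisfies $\|z-z_k\|\le a\le A/4$.

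By (1), $\gamma=\nabla f_{t+1}(z)$ satisfies $A/2\le\|\gamma\|\le3A/2$. Put
$$b=f_{t+1}(z)-f_t(z),\qquad X=\langle\gamma,u\rangle,\qquad s=\|\gamma\|/\sqrt d\in[2a,6a].$$
The variable $X$ is symmetric, with $\mathbb EX^2=s^2$ and $\mathbb EX^4\le3s^4$. The Paley–Zygmund inequality gives $\mathbb P(|X|\ge s/2)\ge3/16$, and Chebyshev's inequality gives $\mathbb P(|X|>4s)\le1/16$.

Call the direction *good* if $bX\ge0$ and $a\le|X|\le24a$. Given the past, including the radius $\rho$, this event has probability at least $1/16$. Smoothness gives $|D-b-\rho X|\le\rho^2/2$. If $\rho\le a/4$ and the direction is good, then $|D|\ge|b|+a\rho/2\ge2\rho^2$. The probe is therefore accepted, and its returned value $G$ satisfies
$$|b|+a\rho/2\le G\le|b|+25a\rho.\tag{4}$$
In particular, $G'\ge a\delta/2$ with probability at least $1/16$. This proves the first assertion.

For the second assertion, condition on any outcome of the first probe with $G'\ge a\delta/2$. It suffices to bound the conditional expectation of $(\lambda(r)-\lambda(r^+))_+$ below by an absolute constant. We use $r^+\le a/\sqrt{G_k}$.

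**Bandit protocol.** We have $r^+\le\sqrt{2r}$, and $\lambda_{\rm b}(r)-\lambda_{\rm b}(\sqrt{2r})\to\ln2$ as $r\to\infty$.

**Free protocol.** Call the iteration a *hit* if $G_k\ge a^2/416$. A hit gives $r^+\le21$, and thus $\lambda(r)-\lambda(r^+)\ge\lambda(r)/2$.

If $G'\ge a^2$, we already have a hit. Otherwise $2G'/\delta^2\in[r,2r^2]$. Then $\ln\rho$ is uniform on an interval that contains $[\ln\delta,\ln a]$ and has length at most $3\ln r$.

Let $\ell=\ln\ln r$ and $\epsilon=r^{-1/\sqrt\ell}$. Let $b$ be the offset of the second probe, which is determined before $U$ is drawn.

*Case 1: $|b|\ge\epsilon a^2$.* With probability at least $1/6$, we have $\rho\le a/4$. If the direction is also good, (4) gives $G''\ge\epsilon a^2$, so $r^+\le r^{1/\sqrt\ell}$. Since $\ln\ln(r^{1/\sqrt\ell})=\ell-\frac12\ln\ell$, we have
$$\lambda_{\rm f}(r)-\lambda_{\rm f}\big(r^{1/\sqrt\ell}\big)\to\tfrac12.$$
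The decrease is therefore at least $1/4$ with probability at least $1/96$.

*Case 2: $|b|<\epsilon a^2$.* With probability at least $1/(6\sqrt\ell)$, we have $\epsilon a\le\rho\le a/4$. In this event $|b|\le a\rho$, and a good direction gives $a/2\le G''/\rho\le26a$. The third radius then lies in $[a/208,a/4]$.

Either $G'+G''\ge a^2$ already, or (4) applies to the third probe and a good direction produces a hit. The expected decrease is at least
$$\frac{\lambda_{\rm f}(r)}{12\cdot16^2\sqrt\ell},$$
which tends to infinity with $r$. $\square$

### C.4 Proof of Theorem 5

The bound $2MT$ follows from (1), so assume $T\ge6$. Let $K\le T/2$ be the number of complete iterations. The remaining rounds cost at most $10M$.

**Step 1: The total size of the probes.** Suppose a probe in rounds $t,t+1$ returns $G$ and moves the center from $z$ to $z'$. We claim that
$$f_{t+1}(z')\le f_t(z)+2v_t-G/2.$$
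This is immediate if the probe is rejected, or if it is accepted with $D\le0$. If it is accepted with $D>0$, use $\rho^2\le G/2$ and
$$f_{t+1}(z-\rho u)\le2f_{t+1}(z)-f_{t+1}(z+\rho u)+\rho^2.$$

Telescoping, including the changes between probes, gives $\sum_kG_k\le4\Delta$. The update then gives $S_{K+1}\le M+4\Delta+\frac34S_{K+1}$. We also have $E_{k+1}\ge S_k/(2T)$ and $G_k\le6M\le6S_k$. Therefore
$$S_{K+1}\le20\Delta,\qquad E_k\ge\frac{S_k}{3T},\qquad S_{k+1}\le8S_k.\tag{5}$$

The center moves by at most $\sqrt{3G_k/2}$ during iteration $k$, and $\delta_k\le\sqrt2\,\delta_{k+1}$. Thus $z_{k+1}$ and all points played in that iteration lie within $2\delta_{k+1}$ of $z_k$.

**Step 2: Reference losses.** Set $\bar f_1=f_1$, and define
$$A_k=\|\nabla\bar f_k(z_k)\|,\qquad \nu_k=\max_{t\text{ in iteration }k}\|f_t-\bar f_k\|_\infty.$$
Call $k$ *stable* if $\nu_k\le A_k^2/64$, and in that case set $\bar f_{k+1}=\bar f_k$. Otherwise, let $\bar f_{k+1}$ be the last loss of iteration $k$. Because the losses are fixed in advance, stability is determined before the iteration begins.

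Different replacements involve disjoint sets of increments $v_t$. Hence $\sum_{k\text{ unstable}}\nu_k\le V$. By (1) and Step 1, each round $t$ of iteration $k$ satisfies
$$\|\nabla f_t(x_t)\|\le A_k+2\sqrt{\nu_k}+2\delta_{k+1}.$$

Let $a_k,r_k,r_k^+$ be the quantities of Lemma 1 for $\bar f_k$. Put $\kappa=p/16$. Fix an absolute constant $r_0\ge r_*$ such that $\lambda(2r)\le\lambda(r)+\kappa$ for all $r\ge r_0$. Call $k$ *critical* if it is stable and $r_k\ge r_0$.

An unstable iteration has $A_k^2<64\nu_k$. A stable noncritical iteration has $A_k^2\le16r_0^2dE_k$. With $W=\sum_{k\text{ critical}}A_k^2$, we obtain
$$\sum_{k\le K}A_k^2\le W+Cd\Delta,\qquad \mathfrak R(T)\le C(W+d\Delta).\tag{6}$$

Let $S^*=\Delta^2/(MT)$. Let $\tau$ be the first $k\le K$ with $S_k\ge S^*$, or $K+1$ if there is none. Define
$$Y_k=\begin{cases}\mathbf 1\{G_k\ge a_k\delta_k/2\},&k\text{ critical and }k<\tau,\\ (\lambda(r_k)-\lambda(r_k^+))_+,&k\text{ critical and }k\ge\tau,\\0,&\text{otherwise.}\end{cases}$$
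The applicable case is determined before iteration $k$. Lemma 1 gives
$$\sum_k\mathbb E_k[A_k^2Y_k]\ge pW.\tag{7}$$
We next bound $\sum_kA_k^2Y_k$ on every sample path.

**Step 3: Iterations before $\tau$.** For $k<\tau$, (5) implies
$$A_kY_k\le\frac{8\sqrt d\,E_{k+1}}{\delta_k}\le32\sqrt{3dT}\big(\sqrt{S_{k+1}}-\sqrt{S_k}\big).$$
If $\tau>1$, then $S_\tau\le8S^*$. Since $A_k\le\sqrt{2M}$,
$$\sum_{k<\tau}A_k^2Y_k\le C\sqrt{MdTS^*}=C\sqrt d\,\Delta.\tag{8}$$

**Step 4: Iterations from $\tau$ onward.** Assume $\tau\le K$, and define
$$\Psi(A,\delta)=A^2\lambda\Big(\frac A{4\sqrt d\,\delta}\Big),\qquad \Psi_k=\Psi(A_k,\delta_k).$$
For $k\ge\tau$, (5) gives $\delta_k^2\ge M/(3N^2)$. Consequently,
$$\Psi(A,\delta_k)\le A^2\lambda(7N)\le CA^2\lambda(N)\qquad\text{for }0\le A\le15\sqrt M.\tag{9}$$

If $\tau=1$, then $\delta_1^2=M$ and $\Psi_\tau\le CM$. If $\tau>1$, then $S^*>M$. This implies $\Delta>M\sqrt T$ and hence $V>M$, so (9) gives $\Psi_\tau\le CV\lambda(N)$.

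The properties of $\lambda$ in Section 2 imply that
$$(r+1)^2\lambda(r+1)\le r^2\lambda(r)+\kappa r^2+C\qquad\text{for all }r\ge0.$$
Taking $r=A/(4\sqrt d\,\delta)$ and multiplying by $16d\delta^2$ gives
$$\Psi(A+2\delta,\delta)\le\Psi(A,\delta)+\kappa A^2+Cd\delta^2.\tag{10}$$

Suppose that $k\ge\tau$ is stable. Then $A_{k+1}\le A_k+2\delta_{k+1}$, so (10) gives
$$\Psi_{k+1}\le A_k^2\lambda(r_k^+)+\kappa A_k^2+CdE_{k+1}.$$
We always have $r_k^+\le2r_k$. If $k$ is critical, it follows that $\lambda(r_k^+)\le\lambda(r_k)-Y_k+\kappa$. If it is not critical, then $A_k^2\lambda(r_k^+)\le CdE_{k+1}$.

Suppose instead that $k\ge\tau$ is unstable. By (1),
$$A_{k+1}\le A_k+2\sqrt{\nu_k}+2\delta_{k+1}\le10\sqrt{\nu_k}+2\delta_{k+1}.$$
Since $\nu_k\le2M$, (9) and (10) give $\Psi_{k+1}\le C\lambda(N)\nu_k+CdE_{k+1}$.

In every case,
$$\Psi_{k+1}\le\Psi_k-A_k^2Y_k+2\kappa A_k^2+CdE_{k+1}+C\lambda(N)\nu_k\mathbf 1\{k\text{ unstable}\}.$$
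Sum this over $\tau\le k\le K$, and use $\Psi_{K+1}\ge0$, (5), (6) and (8). We obtain
$$\sum_{k\le K}A_k^2Y_k\le\frac p8W+C\big(d\Delta+V\lambda(N)\big).\tag{11}$$
If $\tau=K+1$, the same inequality follows directly from (8).

**Step 5: Conclusion.** Taking expectations in (7) and (11) gives $\mathbb EW\le C(d\Delta+V\lambda(N))$. The expected regret bound follows from (6).

For the probability bound, put $Z_k=A_k^2Y_k$. By (1) and (9), $0\le Z_k\le\bar Z:=CM\lambda(N)$. Since $e^{-s}\le1-s/2$ on $[0,1]$, the process
$$\exp\Big(\bar Z^{-1}\sum_{j\le k}\big(\tfrac12\mathbb E_jZ_j-Z_j\big)\Big)$$
is a supermartingale. By Markov's inequality and (7), with probability at least $1-\xi$,
$$\frac p2W\le\sum_kZ_k+\bar Z\ln(1/\xi).$$
Combining this with (11) and (6) completes the proof. $\square$
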